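\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\SMMS}{\operatorname{SMMS}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rgen}{\rho_{\mathrm{gen}}}
\newcommand{\rcost}{\rho_{\mathrm{cost}}}

\title{Asymptotically Tight Sharing Maximin Share Guarantees\\ under Goods-Based Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider additive agents and indivisible goods, each of which can have up to $k$ users, at a cost that depends on the good and on its number of users. The sharing maximin share (SMMS) extends the maximin share to this setting. Its known approximation guarantee is $(1-C)/2$, where $C$ is the largest sharing cost. We ask whether the guarantee must vanish as costs grow. We show that it must, and we find the rate in the worst case over the number of agents. (1)~For arbitrary goods-based costs and $k\ge76$, the best guarantee lies between $2/(k+4)$ and $2/k$. (2)~For generous costs, under which sharing is never worse than an equal split, it is $\Theta(k^{-1/3})$. (3)~For costs at most $C<1$ and unrestricted $k$, it is $\Theta(\sqrt{1-C})$. (4)~In contrast, a $1/3$-SMMS allocation exists if the sum of the fractions of a good retained by its users never decreases with their number, as in the equal-share model. The upper bounds in (1)--(3) all come from one layered random construction, adapted from that of Pyber, R\"odl and Szemer\'edi.
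\end{abstract}

\section{Introduction}

The maximin share (MMS) of an agent is the value she can secure by dividing the goods into one bundle per agent and choosing last~\cite{Budish}. It cannot always be given to all agents at once. For additive valuations, however, a constant fraction of it can~\cite{KPW,Ghodsi}, and this remains true under cardinality constraints~\cite{BB,HH}.

Salavcova, \v{C}ern\'y and Biswas~\cite{SCB} introduced a model in which a good may have up to $k$ users, each of whom loses a fraction of its value. They also defined the corresponding benchmark, the \emph{sharing maximin share} (SMMS), in which the dividing agent may place a good in several bundles. They showed that exact SMMS allocations need not exist, by an instance in which the shortfall is very small. For \emph{goods-based} costs, which are the same for all agents, they proved that a $(1-C)/2$ fraction of the SMMS is always attainable, where $C$ is the largest cost.

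The factor $1-C$ arises because their method shares every good among exactly $k$ agents, however wasteful that is. It is natural to expect that a better choice of the numbers of users would remove it. The benchmark already accounts for the costs, all agents face the same costs, and when sharing destroys all value we are back in the classical model. We therefore ask:

\begin{center}
\emph{If all agents face the same sharing costs, can each of them be given\\ a constant fraction of her SMMS, whatever those costs are?}
\end{center}

The answer is no. An agent who values a good highly may want to spread it over many bundles even at a great loss, while other agents need it intact. We determine how much this disagreement can cost. All results are for additive valuations and goods-based costs, and the number of agents is unrestricted.

\begin{enumerate}
\item In Section~\ref{sec:upper}, we show that no guarantee can exceed $2/k$ (Theorem~\ref{thm:upper}). Even for generous costs, no guarantee in terms of $k$ can exceed $7k^{-1/3}$, and no guarantee in terms of $C$ alone can exceed $7\sqrt{1-C}$ (Theorem~\ref{thm:uppergen}).

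\item In Section~\ref{sec:general}, we prove that a $2/(k+4)$-SMMS allocation always exists for $k\ge76$ (Theorem~\ref{thm:general}). The optimal guarantee is therefore $2/k-O(1/k^2)$.

\item In Section~\ref{sec:restricted}, we match the other two bounds up to constant factors. We obtain $k^{-1/3}/10$ for generous costs (Theorem~\ref{thm:generous}) and $\sqrt{1-C}/2000$ for costs at most $C$ (Theorem~\ref{thm:bounded}). We also obtain $1/3$ for a class of costs that contains the equal-share model (Proposition~\ref{prop:monotone}). For generous and for equal-share costs, the guarantee in terms of $k$ given by~\cite{SCB} is $1/(2k)$.
\end{enumerate}

These are existence results. The constants $7$, $10$ and $2000$ are not optimized, and the bound $(1-C)/2$ is numerically better than Theorem~\ref{thm:bounded} unless $C$ is very close to $1$.

\section{Related Work}

The guarantee of~\cite{SCB} follows from a reduction to MMS under cardinality constraints and the $1/2$-approximation of Hummel and Hetland~\cite{HH}. A better ratio for that problem would improve the constant $1/2$, but would leave the factor $1-C$. Wong, Luan and Biswas~\cite{WLB} study the same model with the ordinary MMS as benchmark. They show that pairwise sharing at cost at most $1/3$ restores exact MMS, and that equal-share costs may fail to do so when $n\ge(k+1)^2$. Work on duplicating goods~\cite{Akrami,Barman} also uses the ordinary MMS. We know of no earlier upper bound on the SMMS guarantee under goods-based costs that tends to zero.

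Agents also disagree about how goods should be used in the model of subjective divisibility~\cite{BLL,BDLW}. There a constant fraction of the share can be guaranteed.

We use three ideas from earlier work. Our hard instances adapt the layered random graphs by which Pyber, R\"odl and Szemer\'edi~\cite{PRS} obtained dense graphs without regular subgraphs; see also~\cite{JS}. Our step of \emph{closing} a good extends the usual removal of a large good~\cite{Ghodsi}, and greedy steps of this kind appear in congested assignment~\cite{BM}. Finally, we distribute small goods using a theorem of Biswas and Barman~\cite{BB}.

\section{Preliminaries}

We follow the model of~\cite{SCB}. There is a set $N$ of $n$ agents, a set $M$ of goods, and a sharing bound $k\ge2$. Agent $i$ has a nonnegative additive valuation $v_i$. A \emph{$k$-sharing allocation} is a tuple $A=(A_1,\dots,A_n)$ of subsets of $M$ in which every good $g$ lies in $\ell_g(A)\in\{1,\dots,k\}$ bundles.

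A \emph{goods-based} cost model specifies costs $c_g(\ell)\in[0,1]$ for $1\le\ell\le k$, with $c_g(1)=0$. We work with the retained fraction $f_g(\ell)=1-c_g(\ell)$. The utility and the sharing maximin share of agent $i$ are
\[
u_i(A)=\sum_{g\in A_i}f_g(\ell_g(A))\,v_i(g),\qquad
\SMMS_i=\max_{A}\ \min_{j\in N}\ \sum_{g\in A_j}f_g(\ell_g(A))\,v_i(g).
\]
An allocation is \emph{$\alpha$-SMMS} if $u_i(A)\ge\alpha\cdot\SMMS_i$ for all $i$. Costs are \emph{generous} if every $f_g$ is non-increasing and $f_g(\ell)\ge1/\ell$. The extreme generous models are \emph{cost-free} sharing, $f_g(\ell)=1$, and \emph{equal-share}, $f_g(\ell)=1/\ell$.

\section{Problem Formulation}\label{sec:problem}

\begin{definition}
The \emph{optimal guarantee} of a class of instances is the supremum of all $\alpha\in[0,1]$ such that every instance in the class has an $\alpha$-SMMS allocation. We denote it by
\begin{enumerate}
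\item $\rho(k)$ for goods-based costs and sharing bound $k$;
\item $\rgen(k)$ for generous costs and sharing bound $k$;
\item $\rcost(C)$ for goods-based costs that are at most $C$, with any sharing bound.
\end{enumerate}
\end{definition}

The rest of this section sets up the tools for the positive results.

\paragraph{Conventions.}
The case $n=1$ is trivial, and our guarantees do not get worse as $k$ decreases, so we assume $2\le k\le n$. We may leave goods unallocated, since each can be given to one agent afterwards.

We assume that every $f_g$ is non-increasing. Otherwise, replace $f_g(\ell)$ by $\max_{\ell\le\ell'\le k}f_g(\ell')$. This lowers no share and raises no cost, and the new utilities can be attained in the original instance by adding arbitrary users to each good. We set $f_g(\ell)=0$ for $\ell>k$.

We also assume that all shares are positive. Unless all are zero, an agent with share zero can be given the valuation of an agent with a positive share. We then scale the valuations so that all shares are equal.

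\paragraph{Witnesses.}
For each agent $i$, fix an allocation attaining $\SMMS_i$, and call its $n$ bundles her \emph{witness bundles}. Let $\ell_{ig}$ be the number of them that contain $g$, and put $x_{ig}=f_g(\ell_{ig})v_i(g)$. Every witness bundle $B$ satisfies $\sum_{g\in B}x_{ig}\ge\SMMS_i$.

\paragraph{Closing a good.}
Fix a target $\alpha>0$. An agent is \emph{served} if her utility is at least $\alpha$. Her \emph{tolerance} $t_{ig}$ for $g$ is the largest $\ell$ with $f_g(\ell)v_i(g)\ge\alpha$, or $0$ if there is none. For a set $R$ of agents, let $h_g(R)$ be the largest $h\ge0$ such that at least $h$ agents of $R$ have $t_{ig}\ge h$.

To \emph{close} $g$ is to give it to the $h=h_g(R)$ agents of $R$ with the highest tolerances, and to remove these agents and the good. The removed agents are served. By the maximality of $h$, every agent who stays in $R$ has $t_{ig}\le h$.

\paragraph{Slots.}
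A \emph{slot} of a good is the right to be one of its users.

\begin{lemma}\label{lem:round}
Suppose that there are at most $s$ agents, and that each good $g$ has $e_g\le s$ slots, each worth $y_{ig}\in[0,\alpha]$ to agent $i$. The slots can be assigned so that no agent gets two slots of one good and every agent $i$ gets value at least $\frac1s\sum_g e_gy_{ig}-\alpha$.
\end{lemma}

\begin{proof}
Add agents with zero values until there are $s$ agents. Biswas and Barman~\cite{BB} prove the following for $s$ additive agents. If the items are partitioned into categories, and a category with limit $b$ has at most $sb$ items, then all items can be allocated so that each agent respects every limit and the allocation is envy-free up to one item. Let the slots of each good form a category with limit $1$. Then agent $i$ values every bundle at most $\alpha$ above her own. Average over the $s$ bundles.
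\end{proof}

\section{Impossibility of Constant-Factor SMMS}\label{sec:upper}

A small instance already shows the conflict.

\begin{example}
Let $n=k=4$, and take five goods with $f_g(\ell)=\delta$ for $\ell\ge2$. For $j=1,2$, a pair of agents values the good $g_j$ at $1/\delta$ and every other good at $1$. Their shares are at least $2$, as they can put $g_j$ and one further good in every bundle.

Suppose that all utilities exceed $1+5\delta$. Charge to pair $j$ the goods that its members hold alone, and also $g_j$ if it is shared. If $g_j$ is shared, each member needs a good of her own. If it is not shared, a member without $g_j$ needs two goods of her own. Each pair is thus charged at least three goods, which is impossible. So $\rho(4)\le1/2$.
\end{example}

For larger $k$, we give each agent $i$ a set $H_i$ of goods that she wants to share. We choose these sets so that sharing any $p$ goods is of little use to any $p$ agents. The next lemma provides the sets and is proved in Appendix~\ref{app:layers}.

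\begin{lemma}\label{lem:layers}
Let $d\ge2$ be an integer and let $0<\eta<1$. For some $n$, there are an $n$-element set $M$, disjoint \emph{layers} $B_1,\dots,B_d\subseteq M$ with $|B_1|=1$, and sets $H_1,\dots,H_n$, each consisting of one element from every layer, with the following property. For every $p\in[n]$ there is $j=j(p)\in[d]$ such that
\begin{enumerate}
\item[(a)] $|B_1|+\dots+|B_{j-1}|\le\eta p$, and
\item[(b)] for all $U\subseteq[n]$ with $|U|=p$ and all $X\subseteq B_{j+1}\cup\dots\cup B_d$ with $|X|\le p$,
\[
\sum_{i\in U}|H_i\cap X|\le|X|+(1+\eta)p .
\]
\end{enumerate}
\end{lemma}

We write $o$ for the element of $B_1$. It belongs to every $H_i$.

\begin{theorem}\label{thm:upper}
For every $k\ge2$, we have $\rho(k)\le2/k$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:layers} with $d=k$ and $\eta<1/(k(k+1))$. The agents are $[n]$ and the goods are $M$. The good $o$ is cost-free. Every other good has $f_g(\ell)=\delta$ for $2\le\ell\le k$, where $\delta>0$ is small. Let
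\[
v_i(o)=1,\qquad v_i(g)=1/\delta\ \text{ for }g\in H_i\setminus\{o\},\qquad v_i(g)=k\ \text{ for }g\notin H_i .
\]
Agent $i$ can form $k$ copies of $H_i$ and $n-k$ singletons, so $\SMMS_i\ge k$.

Suppose that an allocation $A$ gives every agent more than $2+\delta kn$. Let $X$ consist of $o$ and all goods with at least two users, and let $p=|X|$. The other $n-p$ goods have one user each. Hence there is a set $U$ of $p$ agents who hold only goods of $X$. Such an agent $i$ gets $1$ from each good of $A_i\cap H_i$ and $\delta k$ from each of her other goods. Therefore $|A_i\cap H_i|\ge3$.

Let $j=j(p)$, and count the pairs $(i,g)$ with $i\in U$ and $g\in A_i\cap H_i$. By (a), the layers below $j$ account for at most $k\eta p$ pairs. Layer $j$ accounts for some number $\nu\le p$ of pairs, and $|X\cap B_j|\ge\nu/k$. By (b), the layers above $j$ account for at most $p-\nu/k+(1+\eta)p$ pairs. Thus
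\[
3p\le k\eta p+\Bigl(1-\frac1k\Bigr)\nu+(2+\eta)p\le\Bigl(3-\frac1k+(k+1)\eta\Bigr)p<3p,
\]
a contradiction. So $\rho(k)\le2/k+\delta n$. Since $n$ does not depend on $\delta$, we may let $\delta\to0$.
\end{proof}

These costs are far from generous. We can imitate them with generous costs by replacing each agent with a group whose members can share a good for free.

\begin{theorem}\label{thm:uppergen}
For all $k\ge2$ and $0\le C<1$, we have $\rgen(k)\le7k^{-1/3}$ and $\rcost(C)\le7\sqrt{1-C}$. The second bound holds even if costs are also required to be generous.
\end{theorem}

\begin{proof}
Let $d\ge2$ be an integer with $d^3\le k$, and put $a=\lfloor k/d\rfloor$. Then $a\ge d^2$ and $ad\le k\le2ad$. Apply Lemma~\ref{lem:layers} with $\eta=1/(2d+1)$. The goods are $M$, and there are $a$ agents of each type $i\in[n]$. The good $o$ is cost-free. Every other good has $f_g(\ell)=1$ for $\ell\le a$ and $f_g(\ell)=1/a$ for $a<\ell\le k$. These costs are generous. Type $i$ has the values
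\[
v_i(o)=1,\qquad v_i(g)=a\ \text{ for }g\in H_i\setminus\{o\},\qquad v_i(g)=d\ \text{ for }g\notin H_i .
\]
Taking $ad$ copies of $H_i$ and $a$ copies of each remaining singleton shows that every share is at least $d$.

Fix an allocation. Let $X$ consist of $o$ and all goods with more than $a$ users, and let $p=|X|$ and $j=j(p)$. At least $ap$ agents hold only goods of $X$. Choose exactly $ap$ of them. We bound their total utility.

Goods outside their own sets $H_i$ contribute at most $kp\cdot d/a\le2ap$. Every use of a good in the user's own set contributes $1$. There are at most $k\eta p\le2d\eta ap$ such uses below layer $j$, and at most $ap$ in layer $j$. Let $X^+$ be the part of $X$ above layer $j$. Each type has $a$ agents, so the number of such uses in $X^+$ is at most $a$ times the sum of the $p$ largest numbers $|H_i\cap X^+|$. By (b), this is at most $(2+\eta)ap$.

The total is at most $(5+(2d+1)\eta)ap=6ap$. Some agent therefore gets at most a $6/d$ fraction of her share.

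For the first bound, take $d=\lfloor k^{1/3}\rfloor$. For the second, take $d=\lfloor(1-C)^{-1/2}\rfloor$ and $k=d^3$, so that the largest cost is $1-1/d^2\le C$. If $d\ge6$, both claims follow from $6/d\le7/(d+1)$. If $d<6$, the claimed bounds exceed $1$.
\end{proof}

\section{Approximate SMMS under Arbitrary Goods-Based Costs}\label{sec:general}

We now match Theorem~\ref{thm:upper}, including its leading constant. Throughout this section, all shares are scaled to $S=\max\{k+4,80\}$, and the target is $2$.

\subsection{Weights}

Call $g$ \emph{big} for $i$ if $x_{ig}\ge4$, and define the \emph{weight}
\[
w_{ig}=\begin{cases}
\ell_{ig}&\text{if $g$ is big for $i$},\\
x_{ig}&\text{if $g$ is not big for $i$ and }\ell_{ig}\ge5,\\
x_{ig}/4&\text{if $g$ is not big for $i$ and }\ell_{ig}\le4.
\end{cases}
\]
An agent is \emph{rigid} if each of her witness bundles contains a big good, and \emph{flexible} otherwise. For a rigid agent, we reset the weights of all goods that are not big to $0$. We write $w_i(G)=\sum_{g\in G}w_{ig}$ and $y_{ig}=f_g(5)v_i(g)$. Note that $w_{ig}\le\ell_{ig}$ always holds. Also, $w_{ig}\le y_{ig}$ in the second case of the definition, and $w_{ig}<1$ in the third.

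\begin{lemma}\label{lem:weights}
A rigid agent has $w_i(M)\ge n$, and a flexible agent has $w_i(M)\ge n+4$.
\end{lemma}

\begin{proof}
Let $D$ be the number of witness bundles without a big good. The big goods weigh at least $n-D$, which settles the rigid case. Now let $D\ge1$, and let $W$ be the weight of the other goods. Summing over the $D$ bundles gives
\[
DS\le\sum_{g\text{ not big}}\min\{\ell_{ig},D\}\,x_{ig}\le\max\{\min\{k,D\},16\}\cdot W .
\]
Both $DS/\min\{k,D\}$ and $DS/16$ are at least $D+4$. Hence $W\ge D+4$.
\end{proof}

\subsection{The Allocation Procedure}

The procedure maintains the set $R$ of unserved agents, the set $G$ of available goods, and a set $F$ of \emph{reserved} goods. Initially $R=N$, $G=M$ and $F=\emptyset$. A reserved good has at most one user, and it receives at most four more at the end. Agents leave $R$ when they are served, and goods leave $G$ when they are allocated or reserved.

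\paragraph{Phase 1.} As long as one of the following rules applies to some $g\in G$, use the first rule that does.
\begin{enumerate}
\item If $h_g(R)\ge2$, close $g$.
\item If $y_{ig}\ge2$ for some $i\in R$, give $g$ to $i$ and reserve it.
\item If $g$ is big for some $i\in R$ with $\ell_{ig}\ge2$, give $g$ to $i$ alone.
\end{enumerate}
Then reserve every $g\in G$ with $f_g(5)>1/2$.

\paragraph{Phase 2.} Call $g\in G$ \emph{heavy} for $i$ if $y_{ig}\ge1$.
\begin{enumerate}
\item Choose a largest set $U\subseteq R$, possibly empty, whose members can each be given two of their heavy goods so that every good used has two, three or four users. Allocate these goods.
\item Give every agent who still has at least two heavy goods in $G$ one of them, for her exclusive use.
\item While some $i\in R$ and $g\in G$ have $v_i(g)\ge2$, give $g$ to $i$ alone.
\end{enumerate}

Step 2 can be carried out. Let each agent concerned pick two of her heavy goods, and regard these pairs as the edges of a multigraph on $G$. A cycle, including a pair of parallel edges, could have been added to $U$. So the multigraph is a forest. Root its trees, and give each agent the endpoint of her edge that is farther from the root. Since $f_g(5)\le1/2$, a heavy good held alone is worth at least $2$. Thus every agent removed in the two phases is served.

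Define the \emph{credit} of agent $i$ to be $w_i(G)$ if she is rigid, and $w_i(G)+\sum_{g\in F}y_{ig}$ if she is flexible.

\begin{lemma}\label{lem:credit}
After Phase 2, every $i\in R$ is flexible and has credit at least $|R|+2$. Moreover, $y_{ig}<2$ for $g\in F$ and $v_i(g)<2$ for $g\in G$.
\end{lemma}

\begin{proof}
Fix an agent $j$ who remains after Phase 2. We first show that no step of Phase 1 lowers her credit by more than the number of agents it serves.

Suppose that Rule 1 serves $h\ge2$ agents. If $\ell_{jg}\le h$, then $w_{jg}\le h$. Otherwise $\ell_{jg}>t_{jg}$, so $x_{jg}<2$ and $w_{jg}<2\le h$.

When Rule 2 or Rule 3 is used, the recipient $i$ has $t_{ig}\ge2$. Rule 1 does not apply, so $t_{jg}\le1$. Hence $y_{jg}<2$, and $g$ can be big for $j$ only if $\ell_{jg}=1$. It follows that $w_{jg}\le\max\{1,y_{jg}\}$, and that $w_{jg}\le1$ if $j$ is rigid. So Rule 2 costs $j$ at most $1$.

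For Rule 3, we have $f_g(2)v_i(g)\ge4$ and $f_g(2)v_j(g)<2$, so $v_j(g)<v_i(g)/2$. Rule 2 does not apply, so $y_{jg}\le y_{ig}/2<1$. Therefore $w_{jg}\le1$.

Once no rule applies, every $g\in G$ has $y_{jg}<2$ and $w_{jg}\le\max\{1,y_{jg}\}$, with $w_{jg}\le1$ if $j$ is rigid. If $f_g(5)>1/2$, then $v_j(g)<4$. Such a good is not big for $j$, and $w_{jg}\le y_{jg}$. Reserving it costs $j$ nothing.

In Phase 2, the heavy goods of $j$ weigh less than $2$, and her other goods weigh at most $1$. Let $X$ be the set of goods used in Step 1, and let $X_4$ be the set of those with four users. Counting uses gives $|U|\ge|X|+|X_4|$. Agent $j$ has at most one heavy good in $X\setminus X_4$, since otherwise she could be added to $U$. Hence
\[
w_j(X)\le|X|+|X_4|+1\le|U|+1 .
\]
Steps 2 and 3 use one good for each agent served. At most one of these goods is heavy for $j$, since she is not served in Step 2. In total, her loss in Phase 2 exceeds the number of agents served by at most $2$. If she is rigid, all her weights are at most $1$ and there is no excess.

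By Lemma~\ref{lem:weights}, a flexible $j$ ends with credit at least $|R|+2$. A rigid $j$ would end with $w_j(G)\ge|R|\ge1$. She would then have a big good in $G$, contrary to Step 3. The bound on $y_{jg}$ for reserved goods was shown above, and the bound on $v_j(g)$ follows from Step 3.
\end{proof}

\begin{theorem}\label{thm:general}
Every instance with goods-based costs has a $2/\max\{k+4,80\}$-SMMS allocation. Consequently, for $k\ge76$,
\[
\frac{2}{k+4}\le\rho(k)\le\frac2k .
\]
\end{theorem}

\begin{proof}
Run the two phases, and suppose that $r=|R|\ge1$ agents remain. Let $q=\min\{r,4\}$. Every $g\in F$, and every $g\in G$ with $qf_g(5)\ge1$, offers $q$ slots. These goods end with at most five users, so we may value their slots at $y_{ig}$. Every other $g\in G$ offers one slot, of value $v_i(g)$. By Lemma~\ref{lem:credit}, all slot values are below $2$.

The slots of a good $g\in G$ have total value $\max\{qy_{ig},v_i(g)\}$. This is at least $qw_{ig}$, since $g$ is not big for $i$. So every remaining agent values all the slots together at $q(r+2)$ or more. If $r=1$, she takes them all and gets at least $3$. If $r\ge2$, then $q(r+2)/r\ge4$, and Lemma~\ref{lem:round} gives every remaining agent at least $2$. The upper bound is Theorem~\ref{thm:upper}.
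\end{proof}

\section{Approximate SMMS under Restricted Costs}\label{sec:restricted}

In this section, all shares are scaled to $1$ and the target is $\alpha$. We replace $x_{ig}$ by $\min\{1,x_{ig}\}$. Every witness bundle is still worth at least $1$, and $x_{ig}\le f_g(\ell_{ig})v_i(g)$. The \emph{supply} of a set $G$ of goods for agent $i$ at an integer scale $s\ge1$ is
\[
\mu_i(G,s)=\sum_{g\in G}\min\{\ell_{ig},s\}\,x_{ig}.
\]

\begin{lemma}\label{lem:supply}
Suppose that the goods outside $G$ contribute a total of at most $D/2$ to some $D$ witness bundles of $i$. Then $\mu_i(G,s)\ge s/2$ for all $s\le D$.
\end{lemma}

\begin{proof}
The goods of $G$ contribute at least $D/2$, so $\mu_i(G,D)\ge D/2$. Now use $\min\{\ell,s\}\ge(s/D)\min\{\ell,D\}$.
\end{proof}

\begin{lemma}\label{lem:open}
Let $P$ be a set of at most $s$ agents. Suppose that there are integers $e_g$ with $h_g(P)<e_g\le s$ such that $\sum_{g\in G}e_gf_g(e_g)v_i(g)\ge3\alpha s$ for all $i\in P$. Then $P$ can be served from $G$.
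\end{lemma}

\begin{proof}
Let $g$ offer $e_g$ slots of value $f_g(e_g)v_i(g)$. Since $e_g>h_g(P)$, fewer than $e_g$ agents value such a slot at $\alpha$ or more. So every agent who values some slot at $\alpha$ or more can take one such slot. Each other agent values the slots taken at no more than $\alpha s$ in total, and hence the rest at $2\alpha s$ or more. Apply Lemma~\ref{lem:round}.
\end{proof}

In the instances of Section~\ref{sec:upper}, the total retained fraction $\ell f_g(\ell)$ drops sharply at one point. Without any such drop, a constant guarantee holds.

\begin{proposition}\label{prop:monotone}
If $\ell f_g(\ell)$ is non-decreasing on $\{1,\dots,k\}$ for every good $g$, then a $1/3$-SMMS allocation exists. In particular, this holds for equal-share costs.
\end{proposition}

\begin{proof}
The hypothesis survives the replacement of $f_g$ in Section~\ref{sec:problem}: wherever the new function decreases from $\ell$ to $\ell+1$, it equals the old one at $\ell$.

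Let $\alpha=1/3$. Starting from $R=N$ and $G=M$, close goods with $h_g(R)=\min\{k,|R|\}\ge1$ as long as possible. If $r\ge1$ agents remain, then every closed good served $k$ agents, and it lies in at most $k$ witness bundles of any agent. Each remaining agent thus has $r$ witness bundles inside $G$. With $e_g=\min\{k,r\}$, the hypothesis gives $\sum_{g\in G}e_gf_g(e_g)v_i(g)\ge\mu_i(G,r)\ge r$. Apply Lemma~\ref{lem:open} with $s=r$.
\end{proof}

\subsection{Closing Crowded Goods}

From now on, $\alpha\le1/12$ and $\beta=12\alpha$, and $f_g(k)>0$ for all $g$. A good $g$ is \emph{$(R,s)$-crowded} if $h=h_g(R)\ge1$ and
\[
\ell f_g(\ell)<\beta h\qquad\text{for all }h<\ell\le s .
\]
Suppose that we close such a good, that agent $i$ stays in $R$, and that $\ell_{ig}>h$. Since $t_{ig}\le h$, we have
\begin{equation}\label{eq:crowded}
x_{ig}<\alpha,\qquad v_i(g)<\frac{\alpha}{f_g(h+1)},\qquad
\lambda x_{ig}\le\beta h\,v_i(g)\quad\text{for integers }h<\lambda\le\min\{\ell_{ig},s\}.
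\end{equation}

\begin{lemma}\label{lem:finish}
Suppose that $\mu_i(G,s)\ge s/2$ for all $i\in P$. Then $P$ can be served from $G$ in each of the following cases:
\begin{enumerate}
\item[(i)] $|P|\le s$, and no good of $G$ is $(P,s)$-crowded;
\item[(ii)] $|P|\le s/4$, and $f_g(k)\ge\alpha\beta$ for all $g\in G$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (ii), first close $(P,s)$-crowded goods as long as possible, updating $P$ and $G$ but keeping $s$ fixed. Closing a good with $h$ users lowers the supply of a remaining agent by at most $h$. This is clear if $\min\{\ell_{ig},s\}\le h$, and otherwise it follows from~\eqref{eq:crowded}. The total loss is at most $s/4$.

In both cases, no good is now crowded and all supplies are at least $s/4$. Let $e_g$ maximize $\ell f_g(\ell)$ over $h_g(P)<\ell\le s$. As $g$ is not crowded, this range is nonempty and $e_gf_g(e_g)\ge\beta h_g(P)$. Hence $e_gf_g(e_g)\ge\beta\ell f_g(\ell)$ for every $\ell\le s$. In particular, $e_g\le k$, and
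\[
\sum_{g\in G}e_gf_g(e_g)v_i(g)\ge\beta\mu_i(G,s)\ge3\alpha s .
\]
Apply Lemma~\ref{lem:open}.
\end{proof}

The \emph{closing procedure} starts with $R=N$ and $G=M$, and closes an $(R,|R|)$-crowded good as long as there is one. For a closed good $g$, let $h_g$ be its number of users, and let $r_g$ be the size of $R$ just before it was closed. If $r$ agents remain, then $n=r+\sum_{g\text{ closed}}h_g$.

\subsection{Generous Costs}

\begin{theorem}\label{thm:generous}
Every instance with generous costs has a $\frac1{10}k^{-1/3}$-SMMS allocation. Consequently, $\rgen(k)=\Theta(k^{-1/3})$.
\end{theorem}

\begin{proof}
Let $\alpha=k^{-1/3}/10$, which is below $1/12$ for $k\ge2$. Run the closing procedure. Suppose that $r\ge1$ agents remain, and let $i$ be one of them. Let $J$ be the set of closed goods with $\ell_{ig}>h_g$, and put $D=r+\sum_{g\in J}h_g$. Some $D$ witness bundles of $i$ contain no closed good outside $J$. A good $g\in J$ contributes at most $\min\{\ell_{ig},D\}x_{ig}$ to them.

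For $g\in J$, generosity and~\eqref{eq:crowded} give $v_i(g)<\alpha(h_g+1)\le2\alpha h_g$. Hence, for $h_g<\lambda\le\min\{\ell_{ig},r_g\}$,
\begin{equation}\label{eq:mean}
\lambda x_{ig}\le\min\{\alpha\lambda,\ 2\alpha\beta h_g^2\}\le\alpha h_g\sqrt{2\beta\lambda}.
\end{equation}
Note that $D>h_g$ and $r_g>h_g$, because $r\ge1$. We split $J$ into two parts.

If $\min\{\ell_{ig},D\}\le r_g$, apply~\eqref{eq:mean} with $\lambda=\min\{\ell_{ig},D\}\le k$. Together, these goods contribute at most $\alpha D\sqrt{2\beta k}$.

Otherwise $r_g<\ell_{ig}\le k$, and~\eqref{eq:mean} with $\lambda=r_g$ gives $x_{ig}\le\alpha\sqrt{2\beta}\,h_g/\sqrt{r_g}$. The intervals $(r_g-h_g,r_g]$ are disjoint, so over these goods
\[
\sum_g\frac{h_g}{\sqrt{r_g}}\le\sum_{j=1}^k\frac1{\sqrt j}\le2\sqrt k .
\]
Together, they contribute at most $2\alpha D\sqrt{2\beta k}$.

The total is at most $3D\sqrt{24\alpha^3k}=3D\sqrt{0.024}<D/2$. Lemma~\ref{lem:supply} gives $\mu_i(G,r)\ge r/2$, and Lemma~\ref{lem:finish}(i) serves the remaining agents. The matching upper bound is Theorem~\ref{thm:uppergen}.
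\end{proof}

\subsection{Bounded Costs}

If we only know that costs are at most $C$, the analogous sum over the closed goods with $r_g\le k$ grows like $\log k$. To get a bound independent of $k$, we interrupt the procedure after about $1/\sqrt{1-C}$ such closings. At that point, every agent involved either would be served by sharing all of these goods, or has many witness bundles to spare.

\begin{theorem}\label{thm:bounded}
Every instance with goods-based costs at most $C<1$ has a $\frac1{2000}\sqrt{1-C}$-SMMS allocation. Consequently, $\rcost(C)=\Theta(\sqrt{1-C})$.
\end{theorem}

\begin{proof}
Let $\eps=1-C$, $\alpha=\sqrt\eps/2000$ and $L=\lceil1/\sqrt\eps\,\rceil$. Then
\begin{equation}\label{eq:constants}
\frac{\alpha\beta}{\eps}\le\frac14,\qquad \alpha L\le\frac14,\qquad \frac{4\alpha}{\eps}\le\frac L2,\qquad \frac{L\eps}{2\beta}\ge68,\qquad 16\alpha^2\le\eps .
\end{equation}
In particular, the cost condition of Lemma~\ref{lem:finish}(ii) holds.

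Call a closed good \emph{early} if $r_g>k$ and \emph{late} otherwise. Run the closing procedure, but stop as soon as there are $L$ late goods. Let $Y$ be the set of late goods, and let $R_0$ be the set of agents not served by early goods. Let $R$ and $G$ be the final sets, and assume that $r=|R|\ge1$. Call $i\in R_0$ \emph{rich} if $v_i(Y)\ge\alpha/\eps$, and \emph{poor} otherwise.

\medskip\noindent\emph{Step 1: the remaining supply.}
A closed good $g$ \emph{blocks} $i$ if $\ell_{ig}\le h_g$ and $x_{ig}\ge1/4$. Put
\begin{equation}\label{eq:D}
D_i=n-\sum_{g\text{ blocks }i}\ell_{ig}
=r+\sum_{g\text{ blocks }i}(h_g-\ell_{ig})+\sum_{\substack{g\text{ closed,}\\ g\text{ does not block }i}}h_g .
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
\mu_i(G,s)\ge s/2\quad\text{for all }s\le D_i,\qquad\text{if $i\in R$ or $i$ is poor.}
\end{equation}

Choose $D_i$ witness bundles that contain no blocking good. A closed good with $\ell_{ig}\le h_g$ that does not block $i$ contributes at most $h_g/4$ to them. So does an early good with $\ell_{ig}>h_g$, by~\eqref{eq:crowded} with $\lambda=\ell_{ig}$. By~\eqref{eq:D}, these goods contribute at most $D_i/4$ in total.

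It remains to consider the late goods with $\ell_{ig}>h_g$. We show that their values $x_{ig}$ sum to at most $1/4$. If $i\in R$, the sum is at most $\alpha L$. If $i$ is poor, note that $h_g+1\le r_g$, so crowdedness gives $f_g(h_g+1)<\beta$. The sum is then at most $\beta v_i(Y)\le\alpha\beta/\eps$. These goods thus also contribute at most $D_i/4$, and Lemma~\ref{lem:supply} proves~\eqref{eq:claim}.

If no $(R,r)$-crowded good is left, Lemma~\ref{lem:finish}(i) with $s=r$ serves $R$. We may therefore assume that $|Y|=L$.

\medskip\noindent\emph{Step 2: lower bounds on $D_i$.}
Every $g\in Y$ has $h_g<r_g\le k$, so $\eps r\le r_gf_g(r_g)<\beta h_g$. A poor agent is blocked by at most $4\alpha/\eps\le L/2$ goods of $Y$. By~\eqref{eq:constants} and~\eqref{eq:D},
\begin{equation}\label{eq:poor}
D_i\ge\frac L2\cdot\frac{\eps r}{\beta}\ge68r\qquad\text{for every poor agent }i .
\end{equation}

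For $g\in Y$, let $\sigma_g$ be the largest $\ell\le h_g$ with $f_g(\ell)\ge4\alpha$. Write $H=\sum_{g\in Y}h_g$ and $\Delta=\sum_{g\in Y}(h_g-\sigma_g)$. For $i\in R$, let $Y_i$ be the set of late goods that block $i$.

Consider $g\in Y_i$. Since $v_i(g)\ge1/4$, we have $t_{ig}\ge\sigma_g$. Since $t_{ig}\le h_g<k$, we also have $v_i(g)<\alpha/\eps$. Thus $f_g(\ell_{ig})>\eps/(4\alpha)\ge4\alpha$, and so $\ell_{ig}\le\sigma_g$. Now~\eqref{eq:D} gives
\begin{equation}\label{eq:remaining}
D_i\ge r+H-\sum_{g\in Y_i}\sigma_g\ge r+\Delta\qquad\text{for every }i\in R .
\end{equation}

\medskip\noindent\emph{Step 3: completing the allocation.}
Let $Q$ be the set of poor agents who were served by late goods. In each case below, \eqref{eq:claim} provides the supply required by Lemma~\ref{lem:finish}(ii).

\smallskip\noindent\emph{Case A: $\Delta\ge3r$.} By~\eqref{eq:remaining}, we can serve $R$ from $G$ using $s=4r$.

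\smallskip\noindent\emph{Case B: $|Q|<16r$.} Undo the late closings, and give all of $Y$ to every rich agent. This is feasible because $|R_0|\le k$, and every rich agent gets at least $\eps v_i(Y)\ge\alpha$. There are at most $17r$ poor agents. By~\eqref{eq:poor}, we can serve them from $G$ using $s=68r$.

\smallskip\noindent\emph{Case C: $\Delta<3r$ and $|Q|\ge16r$.} Let $T=\{i\in R:D_i<16r\}$. By~\eqref{eq:remaining}, every $i\in T$ has $\sum_{g\in Y_i}\sigma_g>H-15r$.

Temporarily remove the agents of $Q$ from their goods. Then place the agents $i\in T$ one at a time, each on a good $g\in Y_i$ that currently has fewer than $\sigma_g$ users. Such a good exists, because the total number of users of $Y$ stays at most $H-16r+r$.

Next, return agents of $Q$ to their former goods. On a good without newcomers, return all of them. On a good with $p_g\ge1$ newcomers, return as many as possible without exceeding $\sigma_g$ users. This leaves out at most $h_g+p_g-\sigma_g$ agents. Every good of $Y$ now has at most $h_g$ users, and at most $\sigma_g$ if it has a newcomer. So all users of $Y$ are served.

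The unserved agents are those of $R\setminus T$ and at most $\Delta+|T|$ poor agents. There are at most $4r$ of them, and each has $D_i\ge16r$. We serve them from $G$ using $s=16r$.

\smallskip
The three cases cover all possibilities. The matching upper bound is Theorem~\ref{thm:uppergen}.
\end{proof}

\section{Conclusion}

Common sharing costs do not ensure a constant fraction of the SMMS, even when they are generous. With an unrestricted number of additive agents, the optimal guarantee is $(2-o(1))/k$ for goods-based costs, $\Theta(k^{-1/3})$ for generous costs, and $\Theta(\sqrt{1-C})$ for costs at most $C$ and unrestricted $k$. By Proposition~\ref{prop:monotone}, a vanishing guarantee requires goods whose total retained fraction can fall when a user is added.

Several questions remain. Our hard instances have very many agents, and we have not determined the optimal guarantee as a function of $n$. We also do not know whether $\rho(k)=2/k$ exactly for large $k$, or what the leading constants of $\rgen$ and $\rcost$ are.

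\appendix

\section{Details of the Layered Construction}\label{app:layers}

As in~\cite{PRS}, the layers have very different sizes, and each set takes one random element from every layer.

\begin{proof}[Proof of Lemma~\ref{lem:layers}]
Fix an integer $q\ge1+3/\eta$, and let $z$ be an integer that is large in terms of $d$ and $\eta$. Put
\[
n=z^{q^{d-1}},\qquad |B_j|=n/z^{q^{d-j}}\quad(j=1,\dots,d).
\]
The sizes increase from $|B_1|=1$ to $|B_d|=n/z$. For $z\ge d$, the layers therefore fit disjointly into an $n$-element set $M$. Form each $H_i$ by choosing one element from every layer, uniformly and independently.

Let $j(p)$ be the largest $j\in[d]$ that satisfies (a). If $j(p)=d$, then (b) is trivial. Otherwise, write $j=j(p)$, $b=|B_{j+1}|$ and $K=n/b\ge z$. The maximality of $j$ gives $\eta p<d|B_j|$, so $p/b<(d/\eta)K^{1-q}$. For large $z$, it follows that $3p\le b$ and
\begin{equation}\label{eq:small}
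(9K)^2\Bigl(\frac{3p}{b}\Bigr)^{\eta}\le81\Bigl(\frac{3d}{\eta}\Bigr)^{\eta}K^{2-\eta(q-1)}\le\frac14 .
\end{equation}

Fix $U$ and $X$ as in (b), with $|X|=\xi\ge1$. The quantity $\sum_{i\in U}|H_i\cap X|$ is a sum of independent indicators, one for each member of $U$ and each layer above $j$. Its mean is at most $p\xi/b$. Let $t$ be the least integer above $\xi+(1+\eta)p$. The probability that the sum is at least $t$ is at most
\[
\frac{(p\xi/b)^t}{t!}\le\Bigl(\frac{3\xi}{b}\Bigr)^{t}\le\Bigl(\frac{3\xi}{b}\Bigr)^{\xi}\Bigl(\frac{3p}{b}\Bigr)^{(1+\eta)p}.
\]
There are at most $(3n/p)^p(3n/\xi)^\xi$ choices of $U$ and $X$. By~\eqref{eq:small}, the probability that (b) fails for given $p$ and $\xi$ is at most
\[
(9K)^{p+\xi}\Bigl(\frac{3p}{b}\Bigr)^{\eta p}\le4^{-p}.
\]
Summing over $1\le\xi\le p$ and over $p$ gives at most $\sum_{p\ge1}p\,4^{-p}=4/9<1$. Hence some choice of the sets $H_i$ satisfies (b) for every $p$.
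\end{proof}

\end{document}
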